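# Exactly optimal transport plans for speculative decoding without replacement, in expected time near-linear in the vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the verification of one token in multi-draft speculative decoding, where independent draft models each propose a fixed number of tokens by sampling without replacement. We give an algorithm whose output has exactly the target distribution and whose acceptance probability equals that of the optimal transport plan. For $K$ drafts in total, a vocabulary of size $V$, and probabilities given as fractions with a common $b$-bit denominator, its expected running time is $V\cdot\mathrm{poly}(K,b,\log V)$. Even for one draft model, the exact method in the literature solves a flow problem with a node for every possible set of drafts.

## 1 Introduction

Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] lets a cheap model guess the next token of an expensive one. A verifier must output a token with the target distribution $q$, and time is saved whenever that token is among the guesses. Sun et al. [2023] identified the best verifier for several guesses with an optimal transport plan. Its linear program has exponential size, so they used a sequential approximation. Ahn et al. [2023] improved the approximation while preserving its dependence on the vocabulary size. They noted the lack of an efficient method for the optimal plan, and their appendix raises the case of drafts with different distributions.

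Independent guesses often repeat, so tree-based decoders commonly draft *without replacement* [Jeon et al., 2024, Chen et al., 2024]. This makes the transport problem harder. The drafts are dependent, and the optimal cost can have exponentially many digits (Example 1).

**Computational model.** The verifier receives the drafts and all the draft and target distributions at one token position. The probabilities are fractions with a common denominator of at most $2^b$. We count bit operations and allow fair coin flips.

We show that an exactly optimal plan can be sampled in expected time near-linear in $V$ and polynomial in $K$ and $b$. This holds for any number of independent models, each drafting a fixed number of tokens without replacement (Theorem 1). The construction has three parts.

1. *Within a model,* a random bisection selects a drafted token with prescribed probabilities.
2. *Across models,* we divide the target mass among the models and scan them sequentially. A log-concavity inequality for sampling without replacement (Theorem 2) shows that the division loses nothing.
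3. *For exactness,* we run the scheme in finite precision and remove its error by a rarely needed correction.

## 2 Preliminaries: drafting without replacement and optimal transport

### 2.1 Drafting without replacement

Let $\Omega$ be the vocabulary and $V=|\Omega|$. There are $n$ draft models, with distributions $p_1,\dots,p_n$. Model $i$ draws $k_i\ge1$ tokens in succession, each with probability proportional to $p_i$ among the tokens it has not yet drawn. We assume that $p_i$ has at least $k_i$ positive entries and that the models sample independently. Equivalently, model $i$ gives each token $x$ an independent exponential clock of rate $p_i(x)$ and drafts the first $k_i$ tokens to ring.

Write $K=\sum_i k_i$ and let $X$ be the list of all drafts. Let $S_i$ be the set drafted by model $i$, and put
$$Q_i(H):=\mathbb P(S_i\subseteq H),\qquad H\subseteq\Omega .$$
Independent drafts, identically distributed or not, are the case $k_1=\dots=k_n=1$.

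### 2.2 The optimal transport problem

**Definition 1 (Transport plan).** A *plan* is a randomized map from $X$ to a token $Y$ with distribution $q$. Its *cost* is $\mathbb P(Y\notin\bigcup_iS_i)$. The least cost of a plan is denoted $\mathsf{OTM}$.

A plan incurs cost whenever all drafts lie in a set $H$ and $Y$ does not. Hence
$$\mathsf{OTM}\ \ge\ \Delta:=\max_{H\subseteq\Omega}\Big[\prod_iQ_i(H)-q(H)\Big].\tag{1}$$
Hu et al. [2025] showed that equality holds.

**Example 1 (Powers of two).** One model drafts $k$ out of $k+1$ tokens, whose probabilities are proportional to $1,1,2,4,\dots,2^{k-1}$. Let $q$ be the point mass on the first token. Then $\mathsf{OTM}$ is the probability that this token rings last:
$$\mathsf{OTM}=\int_0^\infty e^{-t}\prod_{j=0}^{k-1}\big(1-e^{-2^jt}\big)\,dt=\sum_{N=1}^{2^k}\frac{\pm1}{N}.$$
A prime in $(2^{k-1},2^k]$ divides exactly one $N$ in this sum, so it divides the reduced denominator. By the prime number theorem, the denominator has at least a constant times $2^k$ bits. The input has $O(k^2)$ bits.

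An efficient verifier therefore cannot in general write down its own cost. It can still attain that cost.

**Theorem 1 (Main result).** *Consider $n$ independent models drafting without replacement as in Subsection 2.1, with all probabilities given over a common denominator of at most $2^b$. There is a randomized algorithm that, given $(p_i,k_i)_{i\le n}$, $q$ and $X$, outputs a token $Y$ with*
$$Y\sim q\qquad\text{and}\qquad\mathbb P\Big(Y\notin\bigcup_iS_i\Big)=\mathsf{OTM}.$$
*Its expected number of bit operations, over the drafts and its own coins, is $V\cdot\mathrm{poly}(K,b,\log V)$.*

### 2.3 Earlier schemes

The schemes of Sun et al. [2023] and Ahn et al. [2023] accept or discard each draft before inspecting the next. For i.i.d. drafts, Chen et al. [2026] found the best scheme of this kind and showed that it can fall short of the optimal plan. Khisti et al. [2025] showed that an optimal plan can be organized as a selection among the drafts followed by one acceptance test. Our scheme has this form.

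For one model, with or without replacement, Hu et al. [2025] used a convexity property of $Q_1$ to find a maximizer of (1) by sorting likelihood ratios. This gives the optimal value but no plan. Subsection 4.3 discusses methods that compute plans.

Our treatment of several models draws on reduced-form auctions [Border, 1991]. Scanning with a replaceable incumbent is the token passing of Alaei et al. [2012]. The ordering in Lemma 4 comes from Cai et al. [2011]. The prices in Subsection 3.4 adapt the same balancing idea, which also underlies the principal curve of Andreyanov et al. [2026].

## 3 A sequential scheme that attains the optimal cost

In this section we use exact real arithmetic and assume $p_i(x)\ge\delta>0$ for all $i$ and $x$. Section 4 removes both assumptions.

### 3.1 Two inequalities for a single model

Fix one model and drop its index. Let $\tau$ be the time of the $k$-th ring, and define
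$$m(H):=\mathbb E\big[\tau\cdot\mathbb 1\{\text{the first }k-1\text{ drafts lie in }H\}\big].$$
The set of clocks that have rung by time $t$ equals $B$ with probability $P_t(B)=e^{-t}\prod_{x\in B}(e^{p(x)t}-1)$. With sums over $B\subseteq H$ of size $k-1$, it follows that
$$Q(H)=\int_0^\infty\sum_Bp(H\setminus B)P_t(B)\,dt,\qquad m(H)=\int_0^\infty t\sum_B(1-p(B))P_t(B)\,dt.\tag{2}$$

The first inequality is the convexity property of Hu et al. [2025], with $m$ as an explicit slope.

**Lemma 1.** *For disjoint sets $H$ and $D$,*
$$p(D)\,m(H)\le Q(H\cup D)-Q(H)\le p(D)\,m(H\cup D).$$

*Proof.* See Subsection A.1. □

The second says that the same slope gives an upper tangent to $\log Q$.

**Theorem 2 (Log-concavity bound).** *For disjoint sets $H$ and $D$ with $|H|\ge k$,*
$$Q(H\cup D)\le Q(H)\exp\Big(p(D)\,\frac{m(H)}{Q(H)}\Big).$$

*Proof.* See Subsection A.2. □

Negative dependence of the drafts is not available as a route to this bound, because two tokens can be positively correlated under this sampling scheme [Alexander, 1989].

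Define the *rate* $\ell(H):=m(H)/Q(H)$ if $|H|\ge k$, and $\ell(H):=1/\delta$ otherwise. Rates are positive, and for all disjoint $H,D$,
$$Q(H\cup D)-Q(H)\le\ell(H)\,p(D)\,Q(H\cup D).\tag{3}$$
For $|H|\ge k$, this follows from Theorem 2 and $1-e^{-z}\le z$. For $|H|<k$, it holds because $\ell(H)p(D)\ge1$ whenever $D\ne\emptyset$.

### 3.2 How to choose a token from one model?

For disjoint $H,T$, let $\mathcal E(H,T)$ be the event that $S\subseteq H\cup T$ and $S\cap T\neq\emptyset$. Its probability is $Q(H\cup T)-Q(H)$. On this event we want to select a drafted token of $T$ with distribution proportional to $p$. Split $T$ into two halves $A,B$ in a fixed way, and consider the equation
$$\theta\,[Q(H\cup A)-Q(H)]+(1-\theta)\,[Q(H\cup T)-Q(H\cup B)]=\frac{p(A)}{p(T)}\,[Q(H\cup T)-Q(H)].\tag{4}$$

**Algorithm 1** Proportional selection, $\mathsf{PROP}(H,T)$

```
input: a draft set S for which the event E(H,T) holds.
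if T = {x} then return x.
Split T into halves A, B and choose θ in [0,1] solving (4).
With probability 1 − θ, exchange the names A and B.
if S meets B then return PROP(H ∪ A, B) else return PROP(H, A).
```

**Lemma 2.** *Algorithm 1 is well defined, returns a token of $S$, and evaluates $Q$ at $O(\log V)$ sets. Conditionally on $\mathcal E(H,T)$, it returns $x\in T$ with probability $p(x)/p(T)$.*

*Proof.* Lemma 1 gives
$$\frac{Q(H\cup A)-Q(H)}{p(A)}\le m(H\cup A)\le\frac{Q(H\cup T)-Q(H\cup A)}{p(B)}.$$
So the first bracket in (4) is at most the right side of (4). Exchanging $A$ and $B$ shows that the second bracket is at least the right side. Thus $\theta$ exists.

The event $\mathcal E(H,T)$ is the disjoint union of $\mathcal E(H\cup A,B)$ and $\mathcal E(H,A)$. By induction, the output is proportional to $p$ within each half, for either outcome of the coin. Equation (4) gives the two halves the correct total probabilities. □

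We reach other distributions by mixing proportional selections over intervals. The existence of such mixtures is known from majorization theory [Cai et al., 2011, Kleiner et al., 2021]. We compute one by a parametric form of pooling adjacent violators. For a sequence $c$, write $c(I)=\sum_{j\in I}c_j$.

**Lemma 3 (Pooling).** *Let $\pi_1,\dots,\pi_N>0$, and let $c,d\in\mathbb R^N$ with $c_j/\pi_j$ nondecreasing. Suppose $\sum_{j\le l}c_j\ge\sum_{j\le l}d_j$ for all $l$, with equality at $l=N$. In $O(N\log N)$ operations one can find weights $\omega(I)\ge0$ on at most $2N$ intervals such that, for every $j$,*
$$\sum_{I\ni j}\omega(I)=1,\qquad\sum_{I\ni j}\omega(I)\frac{d(I)}{\pi(I)}=\frac{c_j}{\pi_j}.$$

*Proof.* At time $z$, give an interval $I$ the height $(c(I)-z\,d(I))/\pi(I)$. Start with singleton blocks at $z=0$. Increase $z$ to $1$, merging adjacent blocks whenever their heights agree. The heights remain nondecreasing from left to right. Let $\omega(I)$ be the length of time for which $I$ is a block.

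At $z=1$ the first block has nonnegative height, and the $\pi$-weighted sum of the heights is zero. So all final heights vanish. The height of the block containing $j$ is continuous in $z$, starts at $c_j/\pi_j$, and has derivative $-d(I)/\pi(I)$ while that block is $I$. Integrating proves the second identity. A heap of the meeting times of adjacent blocks gives the running time. □

**Definition 2 (Ordered split).** An *ordered split* consists of an ordering $x_1,\dots,x_V$ of $\Omega$ and nonnegative vectors $q_1,\dots,q_n$ such that $q_i(x_j)/p_i(x_j)$ is nondecreasing in $j$ for every $i$.

Fix an ordered split and identify tokens with their positions. Let $H_j=\{x_1,\dots,x_j\}$ and $u_i(j)=Q_i(H_j)$. Let $J_i$ be the largest position in $S_i$, so that $\mathbb P(J_i\le j)=u_i(j)$.

Take the lower convex hull of the points $(u_i(j),q_i(H_j))$, running from $j=0$ to $j=V$. An edge from $j'$ to $j''$ defines a *segment* $\{j'+1,\dots,j''\}$. For $j$ in this segment, let $w_i(j)$ be the slope of the edge. All points lie on or above the hull, so Lemma 3 applies on each segment with
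$$\pi_j=p_i(x_j),\qquad c_j=q_i(x_j),\qquad d_j=w_i(j)\,\mathbb P(J_i=j).$$
It gives weights $\omega_i$, on intervals contained in segments, with $\sum_{I\ni j}\omega_i(I)=1$ and
$$\sum_{I\ni j}\omega_i(I)\,w_i(j)\,\mathbb P(J_i\in I)\,\frac{p_i(x_j)}{p_i(I)}=q_i(x_j).\tag{5}$$

We call $W_i:=w_i(J_i)$ the *weight* of model $i$. For a nonnegative random variable $U$ with finitely many values, let $L_U(y)$ be the integral of its quantile function over $[0,y]$. Then $\mathbb E(w-U)^+=\max_y[wy-L_U(y)]$. The graph of $L_{W_i}$ is the hull above, so
$$\mathbb E(w-W_i)^+=\max_j\,[\,w\,u_i(j)-q_i(H_j)\,]\qquad(w\ge0).\tag{6}$$

### 3.3 How to choose between models?

Models are compared two at a time, using only their weights.

**Lemma 4 (Duel).** *Let $U,U'$ be independent nonnegative random variables with $N$ values in total. In $O(N\log N)$ operations one can construct a randomized rule that sees $(U,U')$, names a winner, and outputs a weight $W\ge0$ with at most $N$ values, such that:*

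1. *$\mathbb E[W\mathbb 1\{U\text{ wins}\}\mid U]=U$ and $\mathbb E[W\mathbb 1\{U'\text{ wins}\}\mid U']=U'$.*
2. *$W$ is determined by which side wins and by that side's old weight.*
3. *$\mathbb E(w-W)^+=\max_{y,y'\in[0,1]}[\,wyy'-L_U(y)-L_{U'}(y')\,]$ for all $w\ge0$.*

*Proof.* See Subsection A.3. □

**Algorithm 2** Sequential selection with a replaceable incumbent

```
input: an ordered split and the draft sets S_1, ..., S_n.
Make model 1 the incumbent and set W = W_1.
for i = 2 to n do
    Run the duel with U = W and U' = W_i.
    The winner becomes the incumbent, and W becomes the new weight.
end for
With probability min(1, W), accept the incumbent i:
    draw an interval I containing J_i with probability ω_i(I);
    return PROP(H_{min I − 1}, I), run for model i.
Otherwise reject, and sample from the residual q − r, with r as in (7).
```

By property 2, if model $i$ has weight $w_i(j)$ and is the last incumbent, then the final weight is a fixed number. Call it $\Phi_i(j)$.

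**Theorem 3.** *For any ordered split, Algorithm 2 accepts and returns $x_j$ with probability*
$$r(x_j)=\sum_i\frac{q_i(x_j)}{\max\{1,\Phi_i(j)\}},\tag{7}$$
*and it rejects with probability*
$$\max_{0\le j_1,\dots,j_n\le V}\Big[\prod_iu_i(j_i)-\sum_iq_i(H_{j_i})\Big].\tag{8}$$
*If $\sum_iq_i=q$, then it is a plan whose cost is at most (8).*

*Proof.* The two sides of each duel are independent, and the duel sees only their weights. Applying property 1 repeatedly gives
$$\Phi_i(J_i)\cdot\mathbb P(i\text{ is the last incumbent}\mid S_i)=W_i .$$
So, given $S_i$, model $i$ is accepted with probability $W_i/\max\{1,\Phi_i(J_i)\}$. This probability depends only on the segment containing $J_i$. Also, $\{J_i\in I\}$ is the event $\mathcal E(H_{\min I-1},I)$ for model $i$. Lemma 2 and (5) now give (7).

Let $W^{(l)}$ be the incumbent's weight after $l$ models. We claim that, for all $w\ge0$,
$$\mathbb E(w-W^{(l)})^+=\max_{j_1,\dots,j_l}\Big[w\prod_{i\le l}u_i(j_i)-\sum_{i\le l}q_i(H_{j_i})\Big].$$
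The case $l=1$ is (6). For the inductive step, maximize first over $y$ in property 3, using the claim at $wy'$. Then maximize over $y'$ using (6). Taking $l=n$ and $w=1$ gives (8). Finally, $\sum_iq_i=q$ implies $r\le q$, so the residual restores the distribution $q$. □

### 3.4 How to split the target?

In (8), each model may use its own set, whereas in (1) all models use the same set. We need a split for which this extra freedom does not increase the maximum.

**Definition 3 (Balanced split).** Given any ordering and any $t_1,\dots,t_V\ge0$, define *prices* and shares by
$$\lambda_i(0)=0,\qquad\lambda_i(j)=\max\{\lambda_i(j-1),\ t_j\,\ell_i(H_{j-1})\},\qquad q_i(x_j)=\lambda_i(j)\,p_i(x_j).\tag{9}$$
The resulting ordered split is called *balanced*.

Every target $q$ is the sum of a balanced split, which the following *sweep* constructs. In phase $j$, raise $t_j$ from $0$ until some unplaced token $x$ satisfies $\sum_i\lambda_i(j)p_i(x)=q(x)$, and set $x_j=x$. The prices are continuous and unbounded in $t_j$. So each phase ends, and this sum never exceeds $q(x)$ for an unplaced token.

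**Theorem 4.** *For a balanced split, the maximum in (8) is attained with $j_1=\dots=j_n$. Consequently, Algorithm 2 with a balanced split of $q$ has cost exactly $\mathsf{OTM}$.*

*Proof.* If the maximum is zero, take every $j_i=0$. Otherwise choose a maximizer with $\sum_ij_i$ largest, and put $Z=\prod_iu_i(j_i)>0$. Let $j=j_a$ be its smallest coordinate, and suppose that $j_c>j$ for some $c$. Since $Z>0$, we have $j\ge k_a$.

Raising $j_a$ by one strictly decreases the objective. By Lemma 1, it increases the product by at least $Z\ell_a(H_j)p_a(x_{j+1})$. Lowering $j_a$ by one does not increase the objective. By Lemma 1, it decreases the product by at most $Z\ell_a(H_j)p_a(x_j)$. Therefore
$$\lambda_a(j)\le Z\ell_a(H_j)<\lambda_a(j+1).$$
By (9), this forces $t_{j+1}>Z$.

Now let $D=H_{j_c}\setminus H_j$. Every price of model $c$ on $D$ is at least $t_{j+1}\ell_c(H_j)$, so $q_c(D)>Z\ell_c(H_j)p_c(D)$. By (3), lowering $j_c$ to $j$ decreases the product by at most $Z\ell_c(H_j)p_c(D)$. This move strictly increases the objective, a contradiction.

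For a balanced split of $q$, the value (8) is thus at most $\Delta$. Theorem 3 and (1) complete the proof. □

## 4 How to run the scheme exactly?

### 4.1 Finite precision

**Theorem 5.** *In the setting of Theorem 1, for every $\varepsilon\in(0,1/2)$ there is a randomized rule with the following properties.*

1. *Its output distribution is within $\varepsilon$ of $q$ in total variation, and its cost is at most $\mathsf{OTM}+\varepsilon$.*
2. *It makes $O(n+\log V)$ random choices, each by comparing a uniform variable with at most $2V$ explicit rational thresholds. For each $X$, there are at most $(4V)^{n+1}$ sequences of outcomes.*
3. *The rest of the computation is deterministic and takes $V\cdot\mathrm{poly}(K,b,\log(V/\varepsilon))$ bit operations.*

*Proof.* See Subsection A.4. □

### 4.2 Removing the error

The polylogarithmic dependence on $1/\varepsilon$ lets us take $\varepsilon$ exponentially small in $K\log V$. We then correct the remaining error by brute force, so rarely that the expected cost is constant. Rare brute-force correction is a known device in perfect sampling; see, for example, Göbel et al. [2024]. Here we must also ensure that the corrected plan is optimal.

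**Lemma 5.** *Let $f$ be the joint distribution of $X$ and the output of the rule in Theorem 5. Some optimal plan has a joint distribution $g^\star$ with $g^\star\ge f-3\varepsilon$ entrywise.*

*Proof.* Changing the output on an event of probability at most $\varepsilon$ gives a plan $f_1\ge f-\varepsilon$ of cost at most $\mathsf{OTM}+2\varepsilon$. Let $g^\star$ be an optimal plan nearest to $f_1$ in $\ell_1$.

The matrix $g^\star-f_1$ has zero row and column sums. It is therefore a positive combination of simple alternating cycles whose signs agree with its own. Each cycle has negative cost, since otherwise subtracting it from $g^\star$ would give a nearer optimal plan. Cycle costs are integers, so the coefficients sum to at most $2\varepsilon$. Hence $g^\star\ge f_1-2\varepsilon$. □

*Proof of Theorem 1.* A *run* is a draft list together with a sequence of outcomes of the rule's random choices. There are at most $M:=(4V)^{3K}$ runs. The probability $\nu$ of the realized run is a product of $O(K+\log V)$ explicit fractions, so it can be computed exactly. For a small rational $\gamma$ to be chosen, set $\varepsilon=\gamma^2/(3M)$.

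*Fast branch.* Run the rule. If $\nu\ge\gamma/M$, return its output with probability $1-\gamma$. In all other cases, go to the slow branch.

Let $f_2(X,y)$ be the probability of drafts $X$ and a fast return of $y$. If $f_2(X,y)>0$, then $f(X,y)\ge\gamma/M$, and so
$$f_2(X,y)\le(1-\gamma)f(X,y)\le f(X,y)-3\varepsilon\le g^\star(X,y).$$
Thus the transport linear program still has value $\mathsf{OTM}$ under the added constraints $g\ge f_2$.

*Slow branch.* Enumerate all runs and compute $f_2$. Solve the constrained program by a fixed deterministic polynomial-time algorithm. Its solution $g$ does not depend on the realized drafts. Return $y$ with probability proportional to $g(X,y)-f_2(X,y)$.

Together, the two branches give $(X,Y)$ the joint distribution $g$, which is an optimal plan.

The slow branch is entered with probability at most $\gamma+M\cdot\gamma/M=2\gamma$. Once entered, it takes expected time at most $(Mb\log(1/\gamma))^C$ for an absolute integer constant $C$. With $\gamma=(Mb)^{-2C}$, its contribution to the expected time is at most $2\sqrt\gamma\log^C(1/\gamma)=O(1)$. For this choice, $\log(1/\varepsilon)=O(K\log(4V)+\log b)$. Theorem 5 then bounds the time of the fast branch, where the bits of each uniform variable are generated only as needed. □

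### 4.3 Comparison with optimal transport solvers

The general exact method is maximum flow on a network with a node for each draft tuple or draft set [Thomas and Pal, 2026]. For one model drafting $k$ tokens without replacement, there are $\binom Vk$ such sets. The recent Gumbo paper [2026, Appendix B.4] uses this formulation and notes that it does not scale to language-model vocabularies. For i.i.d. drafts, Thomas and Pal [2026] reduce the problem to convex minimization and obtain a plan with a tunable error in both the output distribution and the cost. Theorem 1 has neither error and covers drafts without replacement from several models.

### 4.4 Example 1 revisited

Take $k=2$ in Example 1, order the tokens so that $p=(\frac14,\frac12,\frac14)$, and change the target to $q=(\frac1{10},\frac15,\frac7{10})$. Then $u(1)=0$ and $u(2)=\frac5{12}$. The segments are $\{1,2\}$ and $\{3\}$, with slopes $\frac{18}{25}$ and $\frac65$.

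Algorithm 2 returns $x_3$ whenever it is drafted. Otherwise it accepts with probability $\frac{18}{25}$ and chooses between $x_1$ and $x_2$ in the ratio $1:2$. Its cost is $\frac5{12}\cdot\frac7{25}=\frac7{60}$, which matches (1) at $H=\{x_1,x_2\}$. Recursive rejection sampling [Jeon et al., 2024] rejects with probability $\frac14$ on this instance.

## 5 Limitations

Theorem 1 concerns one token position and makes no claim about the accepted length of a whole draft tree. It requires the models to sample independently of one another. Its time bound holds in expectation, and the rare slow branch takes exponential time. We have not optimized the polynomial factor or measured decoding speed.

## A Deferred proofs

### A.1 Proof of Lemma 1

Let $\tau_j^A$ be the $j$-th ring time in a set $A$, with $\tau_0^A=0$ and $\tau_j^A=\infty$ for $j>|A|$. For disjoint $A,O$, define the event
$$\Gamma(A,O,s)=\{\tau_k^A>s,\ \ \tau_1^O>\max(s,\tau_{k-1}^A)\}.$$
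The event $\Gamma(H,H^c,s)$ says that the first $k-1$ drafts lie in $H$ and that $\tau>s$. Hence $m(H)=\int_0^\infty\mathbb P(\Gamma(H,H^c,s))\,ds$.

Put $G=H\cup D$ and $O=G^c$. If $\tau_1^D=s$ and $\Gamma(H,O,s)$ holds, then $S\subseteq G$ and $S$ meets $D$. The density of $\tau_1^D$ is $p(D)\mathbb P(\tau_1^D>s)$, so
$$Q(G)-Q(H)\ge p(D)\int_0^\infty\mathbb P\big(\tau_1^D>s,\ \Gamma(H,O,s)\big)\,ds\ge p(D)\,m(H).$$
The last step holds because the event in the integral contains $\Gamma(H,H^c,s)$.

For the upper bound, fix $x\in D$. Given that $x$ rings at time $s$, the event $\{x\in S\subseteq G\}$ is $\Gamma(G\setminus\{x\},O,s)$. Therefore
$$\mathbb P(x\in S\subseteq G)=p(x)\int_0^\infty\mathbb P\big(\tau_1^{\{x\}}>s,\ \Gamma(G\setminus\{x\},O,s)\big)\,ds\le p(x)\,m(G),$$
because the event in the integral is contained in $\Gamma(G,O,s)$. Sum over $x\in D$. □

### A.2 Proof of Theorem 2

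Assume $D\neq\emptyset$, and let $R=1-p(H)>0$.

**Step 1: a Poisson comparison.** Extend the clock of each $x\notin H$ to a Poisson process of rate $p(x)$, and call the points of these processes *extra*. Merge them with the clocks of $H$. Let $P_j$ be the probability that exactly $j$ of the first $k$ merged points are extra. Then $P_0=Q(H)$.

Given all the times, the extra points belong to tokens of $D$ independently, each with probability $p(D)/R$. The $k$-th merged point comes no later than the $k$-th draft. So if $S\subseteq H\cup D$, every extra point among the first $k$ belongs to $D$. Hence
$$Q(H\cup D)\le\sum_{j=0}^kP_j\,(p(D)/R)^j .$$
By the exponential series, it suffices to prove
$$(j+1)P_{j+1}\le R\,\frac{m(H)}{Q(H)}\,P_j\qquad(0\le j\le k-1).\tag{10}$$

**Step 2: integral formulas.** For $x\in H$, put $v_x(t)=(e^{p(x)t}-1)/t$, which increases with $t$. Write $v^B=\prod_{x\in B}v_x$, and define
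$$e_s=\sum_{B\subseteq H,\,|B|=s}v^B,\qquad g_s=\sum_{B\subseteq H,\,|B|=s}p(H\setminus B)\,v^B .$$
Both are positive for $0\le s\le k-1$, since $|H|\ge k$, and both are zero for $s<0$. Set
$$\beta_s=\int_0^\infty e^{-t}t^{k-1}g_s\,dt,\qquad\alpha_s=\int_0^\infty e^{-t}t^{k}(g_s+Re_s)\,dt .$$
By (2), $\beta_{k-1}=Q(H)$ and $\alpha_{k-1}=m(H)$.

Fix $j$ and let $s=k-1-j$. Consider the state at time $t$ in which there are $j$ extra points and the clocks of $H$ that have rung form a given set $B$ of size $s$. This state has probability $e^{-t}t^{k-1}R^jv^B/j!$. From it, a clock of $H$ rings at rate $p(H\setminus B)$, and an extra point arrives at rate $R$. Counting only outcomes whose $k$-th point comes from $H$ gives
$$P_j\ge R^j\beta_s/j! .$$

Next, $(j+1)P_{j+1}$ is the expected number of extra points among the first $k$, restricted to the event that this number is $j+1$. We compute it by the Mecke formula, which inserts an extra point at a time $z$ with intensity $R\,dz$. Let $\tau'$ be the original $k$-th merged time. The inserted point is among the first $k$ exactly when $z<\tau'$, and the other $k-1$ points are then the original first $k-1$. Thus
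$$(j+1)P_{j+1}=R\;\mathbb E\big[\tau'\,\mathbb 1\{j\text{ of the first }k-1\text{ points are extra}\}\big]=R^{j+1}\alpha_s/j! .$$
So (10) follows once we show that $\alpha_s/\beta_s\le\alpha_{k-1}/\beta_{k-1}$.

**Step 3: three monotonicity facts.** Let $1\le s\le k-1$. We use Newton's inequality $f_{s-1}^2\ge f_sf_{s-2}$ for elementary symmetric polynomials $f_s$ in nonnegative variables.

*(a) We have $g_s/e_s\le g_{s-1}/e_{s-1}$.* For $x\in H$, let $f_s$ be the elementary symmetric polynomial in the variables other than $v_x$. Then $e_s=f_s+v_xf_{s-1}$, so
$$f_{s-1}e_s-f_se_{s-1}=v_x(f_{s-1}^2-f_sf_{s-2})\ge0,\qquad f_{s-1}e_{s-1}-f_{s-2}e_s=f_{s-1}^2-f_sf_{s-2}\ge0 .$$
Multiplying by $p(x)$ and summing over $x$ turns $f$ into $g$ on the left sides. This gives, for any ground set,
$$g_se_{s-1}\le g_{s-1}e_s,\qquad g_{s-2}e_s\le g_{s-1}e_{s-1}.\tag{11}$$
The first inequality is (a).

*(b) The ratio $g_s/g_{s-1}$ is nondecreasing in $t$.* It suffices to prove monotonicity in each $v_y$. Use bars for the polynomials of $H\setminus\{y\}$. Then $g_s=p(y)\bar e_s+\bar g_s+v_y\bar g_{s-1}$. The derivative of $g_s/g_{s-1}$ in $v_y$ has the sign of
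$$p(y)\,(\bar g_{s-1}\bar e_{s-1}-\bar g_{s-2}\bar e_s)+(\bar g_{s-1}^2-\bar g_s\bar g_{s-2}).$$
The first term is nonnegative by (11). For the second, multiply the two inequalities in (11) and cancel $\bar e_{s-1}\bar e_s$, which is positive because $s\le|H|-1$.

*(c) The ratio $g_s/e_s$ is nonincreasing in $t$.* Draw a set $B$ of size $s$ with probability $v^B/e_s$, so that $g_s/e_s=p(H)-\mathbb E\,p(B)$. Let $C_{xy}$ be the covariance of the indicators of $x\in B$ and $y\in B$. For $x\ne y$, with $f$ now omitting both variables,
$$C_{xy}=v_xv_y(f_sf_{s-2}-f_{s-1}^2)/e_s^2\le0 .$$
The rows of $C$ sum to zero because $|B|$ is fixed. Also,
$$\varphi_x:=\frac{d}{dt}\log v_x=\frac{p(x)}{1-e^{-p(x)t}}-\frac1t$$
is increasing in $p(x)$. Therefore
$$\frac d{dt}\mathbb E\,p(B)=\sum_{x,y}C_{xy}\,p(x)\varphi_y=-\sum_{\{x,y\}}C_{xy}\,(p(x)-p(y))(\varphi_x-\varphi_y)\ge0 .$$

**Step 4: conclusion.** Let $\mu_s$ be the probability density proportional to $e^{-t}t^{k-1}g_s$, and let $\psi_s(t)=t(1+Re_s/g_s)$. By (a), $\psi_s\le\psi_{k-1}$. By (c), $\psi_{k-1}$ is nondecreasing. By (b), $\mu_{k-1}/\mu_s$ is nondecreasing, so $\mu_{k-1}$ stochastically dominates $\mu_s$. Hence
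$$\frac{\alpha_s}{\beta_s}=\mathbb E_{\mu_s}\psi_s\le\mathbb E_{\mu_s}\psi_{k-1}\le\mathbb E_{\mu_{k-1}}\psi_{k-1}=\frac{\alpha_{k-1}}{\beta_{k-1}}.\qquad\square$$

### A.3 Proof of Lemma 4

Write $L=L_U$, $L'=L_{U'}$ and $G_w(y,y')=wyy'-L(y)-L'(y')$. Let $a_1<a_2<\cdots$ be the values of $U$, and put $s_j=\mathbb P(U\le a_j)$ and $s_0=0$. Define $a'_l$ and $s'_l$ likewise.

**A path of maximizers.** Merge the two lists of values in increasing order of the keys $a_js_j$ and $a'_ls'_l$. The prefixes of the merged list define a monotone path of points $(s_j,s'_l)$ from $(0,0)$ to $(1,1)$. We claim that this path contains a maximizer of $G_w$ for every $w\ge0$.

If the maximum is zero, use the origin. Otherwise, since $G_w$ is piecewise linear in each variable, it has a maximizer of the form $(s_j,s'_l)$. Choose one with $j+l$ largest. Then $a_j\le ws'_l$, and $a_{j+1}>ws'_l$ if $a_{j+1}$ exists. So the values of $U$ with key at most $ws_js'_l$ are exactly $a_1,\dots,a_j$. The same holds for $U'$, and the point lies on the path.

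**Classes.** Take the lower convex hull of the points $(yy',L(y)+L'(y'))$ along the path, starting at the origin. Its vertices cut the merged list into consecutive *classes*, one per edge, with increasing nonnegative slopes. If $U$ and $U'$ fall in different classes, the higher class wins. In every case, $W$ is the slope of the winner's class.

This gives property 2. At a vertex $(y,y')$, both values lie in the preceding classes with probability $yy'$. So the hull is the graph of $L_W$, which gives property 3.

**Within a class.** Fix a class with slope $w$, running from $(y_-,y'_-)$ to $(y_+,y'_+)$. Both endpoints maximize $G_w$. If $w=0$, all values in the class are zero, and any choice of winner satisfies property 1. Suppose $w>0$. Optimality of the endpoints in the first coordinate gives $a/w\in[y'_-,y'_+]$ for every value $a$ of $U$ in the class.

For $z\in[y'_-,y'_+]$, put $h(z)=y_-+\mathbb P(U\text{ is in the class},\ U<wz)$. Then
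$$w\int_{y'_-}^zh=wy_-(z-y'_-)+\max_{y\in[y_-,y_+]}\big[wz(y-y_-)-L(y)+L(y_-)\big].$$
Consequently,
$$L'(z)-L'(y'_-)-w\int_{y'_-}^zh=G_w(y_-,y'_-)-\max_{y\in[y_-,y_+]}G_w(y,z)\ge0,\tag{12}$$
with equality at $z=y'_+$. So Lemma 3 applies to the values of $U'$ in the class, with
$$\pi_l=s'_l-s'_{l-1},\qquad c_l=\pi_la'_l/w,\qquad d_l=\int_{s'_{l-1}}^{s'_l}h .$$

Suppose both values are in the class and $U'=a'_l$. Draw $I\ni l$ with probability $\omega(I)$. Let $U$ win with the probability that a uniform point $z$ of $\bigcup_{j\in I}[s'_{j-1},s'_j]$ satisfies $z\le U/w$.

Averaged over the values of $U'$ in the class, the point $z$ has density one on $[y'_-,y'_+]$. So a value $a$ of $U$ in the class wins with total probability $y'_-+(a/w-y'_-)=a/w$. A value $a'_l$ wins with total probability $\sum_{I\ni l}\omega(I)d(I)/\pi(I)=a'_l/w$. This proves property 1. The construction uses only merging, prefix sums, a convex hull and Lemma 3. □

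### A.4 Proof of Theorem 5

Let $\eta$ be a power of two within a constant factor of $\varepsilon/(nV)$, with the constant sufficiently small. Call a number *short* if it has $\mathrm{poly}(K,b,\log(V/\varepsilon))$ bits.

**Zero probabilities.** Replace each zero entry of each $p_i$ by $\eta2^{-b}/(KV)$ and renormalize. Before each original draw, the remaining original mass is at least $2^{-b}$. So the old and new draft lists can be coupled to agree with probability at least $1-\eta$. The replacement therefore changes $\Delta$, and the cost and output distribution of any rule, by at most $\eta$. We may now assume that all draft probabilities are at least $\delta=\eta2^{-b}/(2KV)$.

**Evaluating $Q$ and $m$.** Each sum in (2) is a linear combination of functions $e^{-at}$ with $a\in[\delta,1]$. The absolute values of its coefficients sum to at most $(2V)^k$. We use the trapezoidal rule in $\log t$ [Beylkin and Monzón, 2010]. For $\beta\in\{1,2\}$, $h\le1$ and $a\in[\delta,1]$,
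$$\Big|\int_0^\infty t^{\beta-1}e^{-at}dt-h\sum_{|l|\le N}e^{\beta hl}\exp(-ae^{hl})\Big|=O\big(\delta^{-3}(e^{-1/h}+e^{-hN})\big).$$
Indeed, Poisson summation bounds the relative error of the untruncated sum by $\sum_{l\ne0}|\Gamma(\beta+2\pi\mathrm il/h)|=O(e^{-1/h})$, where $\Gamma$ is the gamma function. The omitted terms total $O(\delta^{-3}e^{-hN})$. So $\mathrm{poly}(k,\log(V/(\delta\eta)))$ nodes give both integrals to within $\eta\delta^k/20$.

At each node $t$, maintain the polynomial
$$\prod_{x\in H}\Big(e^{-p(x)t}(1+\xi p(x))+\zeta(1-e^{-p(x)t})\Big)\quad\text{modulo }\zeta^k\text{ and }\xi^2 .$$
After multiplication by $e^{-(1-p(H))t}$, its coefficients of $\zeta^{k-1}$ and $\zeta^{k-1}\xi$ are $\sum_BP_t(B)$ and $\sum_Bp(H\setminus B)P_t(B)$. These determine both integrands. The coefficients of each factor are nonnegative and sum to at most $1+p(x)$, so later factors amplify a rounding error by at most $e$. Short fixed-point numbers therefore keep the total error below $\eta\delta^k/10$.

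Adding a token to $H$ costs one polynomial multiplication per node. Within the stated time, we can thus evaluate all prefixes $H_j$ as they are produced, and also the $O(\log V)$ sets needed by Algorithm 1. For $|H|\ge k$, both $Q(H)$ and $m(H)$ are at least $\delta^k$. So we obtain short rates $\tilde\ell_i$ within a factor $1\pm\eta$ of $\ell_i$.

**The sweep.** We use alarms, as in distributed threshold counting [Cormode et al., 2008]. At current prices $\lambda_i$, an unplaced token has *slack* $\sigma=q(x)-\sum_i\lambda_ip_i(x)$. First place all tokens with $q(x)\le\eta$, using $t_j=0$. Every other token sets one alarm in each model $i$, at a multiple of $\eta/(2n)$ in the interval
$$\Big[\lambda_i+\frac{\sigma}{2np_i(x)},\ \lambda_i+\frac{\sigma}{np_i(x)}\Big].$$
Such a multiple exists whenever $\sigma>\eta$. Keep each model's alarms in a heap.

In phase $j$, repeat the following step. Let $t$ be the minimum over $i$ of model $i$'s lowest alarm divided by $\tilde\ell_i(H_{j-1})$. Update each price to $\max\{\lambda_i,t\tilde\ell_i(H_{j-1})\}$. Now some alarm has been reached and none has been passed. Take a token whose alarm has been reached, remove its alarms, and recompute its slack. If the slack is at most $\eta$, place the token as $x_j$ and set $t_j=t$. Otherwise give it new alarms.

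Slacks remain nonnegative because no alarm is passed. Each time a token is processed, its slack is at most $1-1/(2n)$ times its previous value. So there are $O(Vn\log(1/\eta))$ steps. Every price is short, being a grid point of size at most $1/\delta$ times a ratio of two computed rates.

Round the recorded prices down to multiples of $\eta$, and let $(q_i)$ be the resulting ordered split. Let $(q_i^\star)$ be the balanced split (9) with the same order, the same $t_j$, and the exact rates. Then
$$\sum_iq_i\le q,\qquad\sum_i\|q_i-q_i^\star\|_1=O(n\eta),\qquad\Big\|q-\sum_iq_i^\star\Big\|_1=O(V\eta).$$
The first assertion of Theorem 4, applied to $(q_i^\star)$, shows that the value (8) for $(q_i)$ is at most $\Delta+O(nV\eta)$.

**Segments and duels.** Choose tables $\tilde u_i$ within $\eta$ of $u_i$ that increase strictly from $0$ to $1$ and have a short common denominator. Construct the segments, interval weights and duels exactly from $\tilde u_i$ and $q_i$. Let $\tilde r\le q$ be the resulting vector (7).

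All numbers remain short. To see this, store each value of a weight as the pair consisting of its probability and its probability times its value. In a duel, the first entries are differences of products of cumulative probabilities, so the bit lengths of their denominators add. The second entries are sums of earlier second entries. The prefix sums passed to Lemma 3 are short by (12), and each merging time solves one linear equation in such sums.

**Proportional selection.** In Algorithm 1, use values of $Q$ accurate to $\eta$, and choose $\theta\in[0,1]$ to minimize the computed discrepancy in (4). The true discrepancy is then at most $8\eta$. By induction on $|T|$, the vector of probabilities $\mathbb P(\mathcal E(H,T),\ \text{output }x)$ has $\ell_1$ error at most $16\eta(|T|-1)$.

**Total error.** First suppose that the positions $J_i$ had distribution functions $\tilde u_i$, and that each accepted interval were divided exactly in proportion to $p_i$. The proof of Theorem 3 would then give acceptance vector $\tilde r$ and rejection probability at most $\Delta+O(nV\eta)$.

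The true positions are within $O(nV\eta)$ of these in total variation, and all decisions before Algorithm 1 depend on the drafts only through the positions. Given $S_i$, the probability of accepting model $i$ with interval $I$ is constant on $\{J_i\in I\}$ and at most $\omega_i(I)$. So Algorithm 1 adds an error of at most
$$\sum_i\sum_I\omega_i(I)\cdot16\eta|I|=16nV\eta .$$
The true acceptance vector is therefore within $O(nV\eta)$ of $\tilde r$ in $\ell_1$.

On rejection, sample in proportion to $q-\tilde r$, with each entry rounded up to a positive multiple of $\eta$. This vector is within $O(nV\eta)$ of $q$ minus the true acceptance vector, and its total mass is within $O(nV\eta)$ of the true rejection probability. Hence the output distribution is within $O(nV\eta)$ of $q$. By (1), the cost is at most $\mathsf{OTM}+O(nV\eta)$. The choice of $\eta$ gives property 1.

Finally, each of the $n-1$ duels chooses one of at most $2V$ intervals and flips one coin. After the acceptance coin, the rule either chooses one of $V$ residual tokens, or chooses one of at most $V$ intervals and flips at most $\lceil\log_2V\rceil$ coins. There are thus at most $(4V)^{n-1}(2V^2+V)\le(4V)^{n+1}$ sequences of outcomes. The thresholds for an interval choice are merging times from Lemma 3, so all thresholds are short. This proves properties 2 and 3. □
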